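\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amssymb, enumerate, amsmath, amsthm, mathrsfs}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\d{{\rm d}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\mF}{\mathscr{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\pa}{\parallel}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\tl}{\widetilde{\lambda}}

\begin{document}

\title{The Doob Fiducial Distribution Exists in Every Steep Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Doob fiducial distribution of Bissiri, Holmes and Walker is the law of the limit of a statistic which is updated with observations drawn from the current fit. Their existence theorem assumes that two random series converge along the simulated path. We remove this assumption for maximum likelihood updating in every steep exponential family. In any dimension $d$, and from any sample of size $n$ for which the estimate exists, the limit exists and lies almost surely in the interior of the parameter space. No condition on the variance function or the support is needed. The expected Kullback--Leibler divergence of the limit from the observed fit is at most $ed/n$, which is sharp up to an absolute constant, and the fiducial distribution has a positive density.
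\end{abstract}

Keywords: Conjugate prior; Fiducial inference; Martingale posterior; Predictive resampling.

\section{Introduction}

The fiducial argument of \cite{Fisher1930}, extended by \cite{Hannig2009}, seeks a distribution for a parameter without recourse to a prior. \cite{BHW2025} obtain one by simulating the part of the population which has not been observed, in the spirit of \cite{Doob1949} and \cite{Fong2023}. Starting from the observed value of a statistic $T_n$, they iterate $T_{m+1}=H_m(T_m,Z_m)$ with independent innovations $(Z_m)$, and call the law of $\lim_m T_m$ the Doob fiducial distribution.

Their main result, Theorem 1 of that paper, concerns the existence of this limit. Let $\varphi$ be invertible, with closed range and continuous inverse, and write $\varphi(T_{m+1})-\varphi(T_m)=g_m(T_m,Z_m)$. The theorem says that $T_m$ converges almost surely provided that
\begin{equation}\label{eq:series}
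\sum_m \E(g_m(T_m,Z_m)\mid T_m)\quad\mbox{and}\quad \sum_m \E(g_m(T_m,Z_m)^2\mid T_m)
\end{equation}
do so. These series are evaluated along the very path whose behaviour is in question, so each model calls for a separate argument. A second difficulty is that the limit should be a parameter value. When $\varphi$ is the identity, convergence of \eqref{eq:series} does not prevent a limiting variance from being zero or a limiting regression coefficient from being infinite.

We settle both matters for the principal class of models with a sufficient statistic of fixed dimension. For maximum likelihood updating in a steep exponential family, the limit always exists and is always an interior parameter value. Convergence of \eqref{eq:series} is then a conclusion and no longer a hypothesis. We also obtain a finite sample bound which depends on the family only through its dimension, and a formula for the fiducial density.

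\subsection{The set up}

Let $\nu$ be a $\sigma$-finite measure on $\BR^d$ which is not concentrated on an affine hyperplane, and put $\kappa(\theta)=\log\int e^{\theta\cdot x}\nu(\d x)$. Assume that the interior $\Theta$ of $\{\kappa<\infty\}$ is not empty. For $\theta\in\Theta$, let $P_\theta$ have density
$$f(x\mid\theta)=\exp\{\theta\cdot x-\kappa(\theta)\}$$
with respect to $\nu$. Here $x$ stands for the canonical statistic of one observation. We write $\P_\theta$ and $\E_\theta$ for i.i.d.\ sampling from $P_\theta$.

The family is \emph{steep} if $|\nabla\kappa(\theta)|\to\infty$ as $\theta$ tends to any finite boundary point of $\Theta$. This holds for all regular families, namely those for which $\{\kappa<\infty\}$ is open. Let $M$ be the interior of the convex hull of the support of $\nu$. In a steep family, $\nabla\kappa$ is a diffeomorphism of $\Theta$ onto $M$; see \citet[Theorems 8.2 and 9.2]{BN1978}. We denote its inverse by $\theta(\cdot)$. So the maximum likelihood estimate exists in $\Theta$ exactly when the sample mean $t$ lies in $M$, and it is then $\theta(t)$. Steepness is assumed throughout.

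Starting from $T_n=t\in M$, the recursion is
\begin{equation}\label{eq:rec}
\theta_m=\theta(T_m),\qquad X_{m+1}\mid\mF_m\sim P_{\theta_m},\qquad T_{m+1}=\frac{mT_m+X_{m+1}}{m+1},
\end{equation}
where $\mF_m=\sigma(X_{n+1},\dots,X_m)$. Since $M$ is open and convex and $X_{m+1}$ lies in its closure, every $T_m$ lies in $M$. Generating $X_{m+1}$ from $T_m$ and an independent uniform variable $Z_m$ puts \eqref{eq:rec} in the form $T_{m+1}=H_m(T_m,Z_m)$.

\begin{definition}
A \emph{state} is a pair $(n,t)$ with $n\geq1$ an integer and $t\in M$. We write $Q_{n,t}$ for the law of $X_{n+1:\infty}$ under \eqref{eq:rec}, and $\E_{n,t}$ for the corresponding expectation. The subscripts are dropped when the state is clear.
\end{definition}

Let $\kappa^*(s)=\sup_\theta\{\theta\cdot s-\kappa(\theta)\}$ and
$$D(s,\theta)=\kappa^*(s)+\kappa(\theta)-\theta\cdot s\in[0,\infty],\qquad s,\theta\in\BR^d.$$
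This function is convex and lower semicontinuous in each argument. For $s\in M$ and $\theta\in\Theta$ it is the Kullback--Leibler divergence $\KL(P_{\theta(s)}\,\|\,P_\theta)$. The function $D(\cdot,\theta)$ grows at least linearly when $\theta\in\Theta$, because $\kappa$ is bounded near $\theta$. In the same way, $D(s,\cdot)$ grows at least linearly when $s\in M$.

\subsection{A first illustration}\label{ss:nig}

The following example shows why variance calculations do not suffice. Let $\nu$ be the law of $\sqrt U\,Z$, where $Z$ is standard normal in $\BR^d$ and $U$ is an independent inverse Gaussian variable with unit mean and shape. This generates a normal inverse Gaussian family, with $\kappa(\theta)=1-\sqrt{1-|\theta|^2}$ for $|\theta|\leq1$. It is steep, $M=\BR^d$, and
$$\nabla^2\kappa(\theta(t))=\sqrt{1+|t|^2}\,(I+tt^\top).$$
With $\varphi$ the identity, the second series in \eqref{eq:series}, summed over coordinates, is at least $\sum_m|T_m|^3/(m+1)^2$. To check that it converges, one needs to know beforehand that the path does not grow quickly.

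Moments are of no help here. By Jensen's inequality, $a_m=\E|T_m|^2$ satisfies $a_{m+1}\geq a_m+a_m^{3/2}/(m+1)^2$. If $|t|\geq3(n+1)$, induction gives $a_m\geq9(m+1)^2$ for all $m\geq n$. From any state, $|T_{n+1}|\geq3(n+2)$ with positive probability. Hence $\E|T_m|^2\to\infty$ whatever the data. No coordinate is bounded on either side, so the convergence theorem for nonnegative martingales does not apply. Nevertheless, $T_m$ converges by Theorem \ref{th:main} below.

The paper is arranged as follows. Section 2 reviews earlier work and introduces the Bayesian law with which \eqref{eq:rec} will be compared. Section 3 states and proves the main theorem. Section 4 gives examples, including two which show that the theorem fails for nearby recursions. Section 5 treats regression, and Section 6 contains some closing remarks.

\section{Background}

The recursion \eqref{eq:rec} is a parametric martingale posterior in the sense of \cite{HolmesWalker2023}, with natural gradient updates of the mean parameter. \cite{FongYiu2024} prove convergence and central limit theorems for such schemes when the squared natural gradients are uniformly integrable along the simulation. This makes the martingale bounded in $L_2$, and so excludes the model of Section \ref{ss:nig}. \cite{CuiWalker2025} obtain an $L_2$ bound by assuming bounded Fisher information or by rescaling the steps. \cite{Battiston2025} study the predictive distributions under further conditions, which are checked model by model. \cite{Garelli2024} prove convergence to a nondegenerate limit for location and scale predictives driven by the sample mean and covariance, which covers the normal family. \cite{WangHolmes2024} consider \eqref{eq:rec} itself, and compare it with a conjugate posterior in Wasserstein distance under a transport inequality for the family. \cite{Barzilai2025} treat a batch version for smooth models, over a finite number of generations and for large enough samples. We know of no result which gives an interior limit for all regular exponential families.

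Our proof compares likelihoods. For $a>0$ and $t\in M$, let
$$\pi_{a,t}(\d\theta)=\frac{e^{-aD(t,\theta)}}{v(a,t)}\,\d\theta,\qquad v(a,t)=\int e^{-aD(t,\theta)}\,\d\theta\in(0,\infty).$$
These are the conjugate distributions of \cite{DY1979}, and $\pi_{n,t}$ is the posterior from a flat prior on $\Theta$. Let
$$B_{n,t}=\int\P_\theta\,\pi_{n,t}(\d\theta)$$
be the corresponding predictive law of $X_{n+1:\infty}$. We regard $T_m$ and $\theta_m$ as functions of the sequence, so they are defined under $Q$, $B$ and $\P_\theta$ alike.

The quantity $(m+1)D(T_{m+1},\theta)-mD(T_m,\theta)+\log f(X_{m+1}\mid\theta)$ does not depend on $\theta\in\Theta$. Equating it to its value at $\theta_m$ and summing over $m$ gives
\begin{equation}\label{eq:identity}
e^{-nD(t,\theta)}\prod_{m=n}^{N-1}f(X_{m+1}\mid\theta)=q_N\,e^{R_N}\,e^{-ND(T_N,\theta)},
\end{equation}
where
$$q_N=\prod_{m=n}^{N-1}f(X_{m+1}\mid\theta_m),\qquad R_N=\sum_{m=n}^{N-1}(m+1)D(T_{m+1},\theta_m)\geq0.$$
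This is a form of the regret identity of \cite{Azoury2001}. It shows that, under $B$, the posterior given $\mF_N$ is $\pi_{N,T_N}$. It also shows that the restrictions $B_N$ and $Q_N$ to $\mF_N$ are equivalent, with
\begin{equation}\label{eq:W}
W_N=\frac{\d B_N}{\d Q_N}=e^{R_N}\,\frac{v(N,T_N)}{v(n,t)}.
\end{equation}
By \eqref{eq:W}, $W_N/W_m$ is the same likelihood ratio for the process restarted from the state $(m,T_m)$.

\section{General exponential families}

\begin{theorem}\label{th:main}
Consider a steep exponential family in $\BR^d$ and any state $(n,t)$.
\begin{enumerate}[i)]
\item Almost surely, $T_m$ converges to a limit $T_\infty$, and $T_\infty\in M$. Hence $\theta_m\to\theta_\infty=\theta(T_\infty)\in\Theta$.
\item For every $\theta\in\Theta$,
\begin{equation}\label{eq:bound}
\E\,D(T_\infty,\theta)\leq D(t,\theta)+\frac{ed}{n}.
\end{equation}
In particular, $\E\,\KL(P_{\theta_\infty}\,\|\,P_{\theta_n})\leq ed/n$.
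\item The laws $Q$ and $B$ of the infinite sequence are mutually absolutely continuous. The limit $R=\lim_N\{R_N-\frac d2\log(N/n)\}$ exists and is finite $\P_\theta$-almost surely for each $\theta\in\Theta$, and $\theta_\infty$ has the positive Lebesgue density
\begin{equation}\label{eq:density}
\left(\frac{n}{2\pi}\right)^{d/2}\{\det\nabla^2\kappa(\theta)\}^{1/2}\,e^{-nD(t,\theta)}\,\E_\theta(e^{-R}),\qquad\theta\in\Theta.
\end{equation}
\end{enumerate}
\end{theorem}

With $\varphi$ the identity, the first series in \eqref{eq:series} vanishes. The second, summed over coordinates, is $\sum_m\tr\,\nabla^2\kappa(\theta_m)/(m+1)^2$, which is finite by i). Taking $\theta$ in ii) to be the true parameter shows that the expected loss of a fiducial draw exceeds the loss of the maximum likelihood estimate by at most $ed/n$. Formula \eqref{eq:density} is proportional to the likelihood times the Jeffreys prior times the correction $\E_\theta(e^{-R})$.

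\subsection{Proof of Theorem \ref{th:main}}

The hard part is that $T_\infty\in M$. We first show that the limit exists in $\BR^d$. We then show that mass on the boundary of $M$ would force $\KL(Q_N\,\|\,B_N)$ to grow at least like $\log N$, and finally that such growth is impossible.

The first lemma uses a conjugate mixture of likelihood ratios, as in \cite{Chowdhury2023}. The mixture is bounded below by contracting the prior towards the maximum likelihood estimate, a device used by \cite{BlumKalai1999} for universal portfolios.

\begin{lemma}\label{lem:limit}
From any state $(n,t)$, the sequence $(T_m)$ is a martingale bounded in $L_1$. Its almost sure limit $T_\infty\in\BR^d$ satisfies \eqref{eq:bound}.
\end{lemma}

\begin{proof}
Translating $x$ and $\theta$ and replacing $\nu$ by a member of the family leaves $D$ unchanged. So we may assume that $t=0$, $\theta(t)=0$ and $\nu=P_0$. Then $\kappa=D(0,\cdot)\geq0$ and $\kappa^*=D(\cdot,0)$. Put $k_m=\E\,\kappa^*(T_m)$, so that $k_n=0$.

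Let $N>n$, and suppose that $k_m<\infty$ for $n\leq m<N$. The chain rule for divergences gives $\E\log q_N=\sum_{m=n}^{N-1}k_m<\infty$. For small $\epsilon>0$ and $n<i\leq N$, we have $\E(e^{\epsilon|X_i|}/q_N)=\int e^{\epsilon|x|}\nu(\d x)<\infty$. Since $\epsilon|X_i|\leq\log q_N+e^{\epsilon|X_i|}/q_N$, each $X_i$ is integrable. Hence $(T_m)$ is a martingale up to time $N$, and $S=NT_N$ has mean zero.

Take $0<b\leq n/N$ and $a=b(N-n)/(1-b)$, so that $N-n+a=a/b\leq N$. The mixture
$$g=\int\prod_{i=n+1}^Nf(X_i\mid\theta)\,\pi_{a,0}(\d\theta)=\frac{1}{v(a,0)}\int e^{\theta\cdot S-(a/b)\kappa(\theta)}\,\d\theta$$
is a probability density for $X_{n+1:N}$, so $\E\log(g/q_N)\leq0$. The exponent in the last integral is concave, and at $\theta_N$ it is at least $N\kappa^*(T_N)$. Substituting $\theta=(1-b)\theta_N+b\theta'$ and using Jensen's inequality, we get
$$g\geq b^d\,e^{(1-b)N\kappa^*(T_N)}\int e^{b\theta'\cdot S}\,\pi_{a,0}(\d\theta')\geq b^d\,e^{(1-b)N\kappa^*(T_N)+b\bar\theta\cdot S},$$
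where $\bar\theta$ is the mean of $\pi_{a,0}$. Taking logarithms and expectations,
\begin{equation}\label{eq:krec}
(1-b)Nk_N\leq\sum_{m=n}^{N-1}k_m+d\log(1/b).
\end{equation}
By induction, every $k_N$ is finite and \eqref{eq:krec} holds for all $N>n$.

For real $x\geq n$, let $z(x)\geq1$ solve $\log z+1/z-1=\log(x/n)$. Then $z(x)/x=e^{1-1/z(x)}/n$ is increasing, with values in $[1/n,e/n)$. Differentiation gives $(1-1/z)z'=z/x$, and therefore
$$\int_n^N\frac{z(x)}{x}\,\d x=z(N)-1-\log z(N).$$
Suppose that $k_m\leq d\,z(m)/m$ for $n\leq m<N$, and take $b=1/z(N)\leq n/N$. The right side of \eqref{eq:krec} is then at most $d\{z(N)-1\}$, so $k_N\leq d\,z(N)/N$. Thus $k_N\leq ed/n$ for all $N$.

As $\kappa^*$ grows at least linearly, $(T_m)$ is bounded in $L_1$ and converges almost surely. Finally, $\E\,D(T_N,\theta)=k_N+\kappa(\theta)$, and \eqref{eq:bound} follows from lower semicontinuity and Fatou's lemma.
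\end{proof}

\begin{lemma}\label{lem:volume}
Let $(m,t)$ be a state and $\phi=mD(t,\cdot)$. Then
$$\int e^{\phi/2}\,\d\pi_{m,t}\leq2^d,\qquad\int\phi\,\d\pi_{m,t}\leq d,\qquad\E_{m,t}\big(W_{2m}^{-1/d}\big)\leq23.$$
\end{lemma}

\begin{proof}
For $0<b\leq1$, convexity gives $\phi(\theta(t)+bx)\leq b\,\phi(\theta(t)+x)$, and so
\begin{equation}\label{eq:scale}
\int e^{-b\phi}\leq b^{-d}\int e^{-\phi}.
\end{equation}
The first claim is the case $b=1/2$. By Jensen's inequality, $(1-b)\int\phi\,\d\pi_{m,t}\leq d\log(1/b)$, and the second claim follows as $b\to1$.

Now let $\phi_1=2mD(T_{2m},\cdot)$ and $A=\int\phi_1\,\d\pi_{m,t}$. Apply \eqref{eq:scale} to $\phi_1$ with $b=d/(d+A)$. Since $\phi\geq0$,
$$\frac{v(2m,T_{2m})}{v(m,t)}\geq b^d\int e^{-b\phi_1}\,\d\pi_{m,t}\geq b^de^{-bA}\geq\{e(1+A/d)\}^{-d}.$$
Hence $W_{2m}^{-1/d}\leq e(1+A/d)$ by \eqref{eq:W}. The proof of Lemma \ref{lem:limit} gives $\E\,\phi_1(\theta)\leq2\phi(\theta)+2ed$. So $\E A\leq2(1+e)d$, and it remains to note that $e(3+2e)<23$.
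\end{proof}

\begin{lemma}\label{lem:boundary}
If $Q(T_\infty\notin M)>0$, then $\liminf_N\KL(Q_N\,\|\,B_N)/\log N>0$.
\end{lemma}

\begin{proof}
We use twice the elementary inequality
\begin{equation}\label{eq:binary}
\KL(P\,\|\,P')\geq P(A)\log\{1/P'(A)\}-\log2,
\end{equation}
which holds for any event $A$.

For a nonzero affine function $\ell$, the Cauchy--Schwarz inequality gives $P_{\theta_n}(\ell\neq0)\geq(\int\ell^2\,\d P_{\theta_n})^2/\int\ell^4\,\d P_{\theta_n}$. The $L_2$ and $L_4$ norms are equivalent on the space of affine functions. So there is $\eta>0$ such that $P_{\theta_n}(\mH^c)\geq\eta$ for every hyperplane $\mH$.

Let $s\notin M$. Choose $u\neq0$ with $u\cdot x\leq u\cdot s$ on the support of $\nu$, and let $\mH=\{x:u\cdot x=u\cdot s\}$. For $\theta\in\Theta$,
$$D(s,\theta)\geq\lim_{r\to\infty}-\log\E_\theta\,e^{ru\cdot(X-s)}=-\log P_\theta(\mH)\geq P_\theta(\mH^c).$$
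Applying \eqref{eq:binary} to $P_{\theta_n}$, $P_\theta$ and $\mH^c$, we obtain
\begin{equation}\label{eq:far}
\inf_{s\notin M}D(s,\theta)\geq\exp\left\{-\frac{D(t,\theta)+\log2}{\eta}\right\}.
\end{equation}

Let $A_N$ be the event that $Q_{N,T_N}(T_\infty\notin M)\geq1/2$. By the Markov property and L\'evy's zero--one law, $Q(A_N)\to Q(T_\infty\notin M)>0$. On $A_N$, Lemma \ref{lem:limit} at the state $(N,T_N)$ gives
$$\tfrac12\inf_{s\notin M}D(s,\theta)\leq D(T_N,\theta)+ed/N\qquad\mbox{for all }\theta\in\Theta.$$
Together with \eqref{eq:far}, this shows that on $A_N$ the set $\{\theta\in\Theta:ND(T_N,\theta)\leq2d\}$ is contained in the nonrandom set
$$\Theta_N=\left\{\theta\in\Theta:D(t,\theta)\geq\eta\log\frac{N}{10d}-\log2\right\}.$$
By Lemma \ref{lem:volume} and Markov's inequality, $\pi_{N,T_N}(\Theta_N)\geq1/2$ on $A_N$, while $\pi_{n,t}(\Theta_N)=O(N^{-n\eta/2})$. Under $B$ the expected posterior is the prior. Therefore $B(A_N)\leq2\pi_{n,t}(\Theta_N)=O(N^{-n\eta/2})$. Now apply \eqref{eq:binary} to $Q_N$, $B_N$ and $A_N$.
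\end{proof}

The next lemma says that, even from states approaching the boundary, the Bayesian predictive keeps pace with the plug-in predictive with a probability which does not depend on the horizon. Its proof is given in Section \ref{ss:compact}.

\begin{lemma}\label{lem:compact}
For every sequence of states there are a subsequence $(m_l,t_l)$ and a constant $c_0\in(0,1)$ with the following property. For each integer $L\geq4$ and all sufficiently large $l$,
$$Q_{m_l,t_l}\Big(\min_{m_l\leq N\leq Lm_l}W_N\geq c_0\Big)\geq c_0.$$
\end{lemma}

We apply it to the states from which the divergence grows fastest. These are selected by the vanishing discount method of Markov control theory; see \cite{Arapostathis1993}.

\begin{lemma}\label{lem:sublog}
From any state, $\liminf_N\KL(Q_N\,\|\,B_N)/\log N=0$.
\end{lemma}

\begin{proof}
For a state $x=(m,t)$, put $G(x)=\E_x(-\log W_{2m})$. By Lemma \ref{lem:volume} and Jensen's inequality, $0\leq G\leq d\log23$. Under $Q_x$ the states $x_k=(2^km,T_{2^km})$ form a Markov chain. The ratios $\rho_k=W_{2^{k+1}m}/W_{2^km}$ have integrable logarithms, and $\E_x(-\log\rho_k\mid\mF_{2^km})=G(x_k)$. So, for a bounded stopping time $\sigma$ of the filtration $(\mF_{2^km})_{k\geq0}$,
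\begin{equation}\label{eq:additive}
\E_x(-\log W_{2^\sigma m})=\E_x\sum_{k<\sigma}G(x_k).
\end{equation}
For $0<\gamma<1$, define
$$U_\gamma(x)=\E_x\sum_{k\geq0}\gamma^kG(x_k),\qquad U_\gamma^*=\sup_xU_\gamma(x)<\infty.$$

Suppose the lemma fails at some state. Then there is $\alpha>0$ such that, at this state, \eqref{eq:additive} with $\sigma=h$ is at least $\alpha h$ for all large $h$. Abel summation gives $\liminf_{\gamma\to1}(1-\gamma)U_\gamma^*\geq\alpha$. Choose $\gamma_l\to1$ and states $x^{(l)}$ with $U_{\gamma_l}(x^{(l)})\geq U^*_{\gamma_l}-1$, and pass to the subsequence given by Lemma \ref{lem:compact}.

Fix an integer $h\geq2$. Write $\gamma=\gamma_l$ and $x=x^{(l)}=(m,t)$, and let
$$\sigma=h\wedge\inf\{k:W_{2^km}<c_0\}.$$
The Markov property at $\sigma$ and \eqref{eq:additive} give
$$U_\gamma^*-1\leq U_\gamma(x)\leq\E_x(-\log W_{2^\sigma m})+U_\gamma^*\,\E_x\gamma^\sigma.$$
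For large $l$ we have $Q_x(\sigma=h)\geq c_0$, and therefore
$$\E_x(-\log W_{2^\sigma m})\geq c_0(1-\gamma^h)U_\gamma^*-1.$$
On the other hand, $\sigma\geq1$ and $W_{2^\sigma m}\geq c_0\min_{k<h}\rho_k$. By Lemma \ref{lem:volume},
$$\E_x(-\log W_{2^\sigma m})\leq\log\frac1{c_0}+d\,\E_x\log\sum_{k<h}\rho_k^{-1/d}\leq\log\frac1{c_0}+d\log(23h).$$
Letting $l\to\infty$, we find that $c_0\alpha h-1\leq\log(1/c_0)+d\log(23h)$. This is false for large $h$.
\end{proof}

We can now complete the proof of Theorem \ref{th:main}. Lemmas \ref{lem:limit}, \ref{lem:boundary} and \ref{lem:sublog} give i) and ii).

For iii), we work under either $Q$ or $\P_\theta$, where $\theta\in\Theta$. In both cases $T_m$ converges almost surely to a point of $M$, by i) or by the law of large numbers. So the whole path lies in a random compact subset of $M$. To prove that $R$ exists, it is enough to fix a compact $K\subset M$, let $\tau$ be the exit time of $(T_m)$ from $K$, and argue on $\{\tau=\infty\}$.

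On $\{m<\tau\}$ the variable $|X_{m+1}|$ has a uniformly bounded conditional exponential moment. Hence $|X_{m+1}|=O(\log m)$ almost surely on $\{\tau=\infty\}$. Taylor expansion of $\kappa^*$ at $T_m$ gives
$$(m+1)D(T_{m+1},\theta_m)=\frac{\chi_m}{2(m+1)}+O\left(\frac{\log^3m}{m^2}\right),$$
where $\chi_m=(X_{m+1}-T_m)^\top\{\nabla^2\kappa(\theta_m)\}^{-1}(X_{m+1}-T_m)$. The conditional variances of $\chi_m$ are bounded before $\tau$, so $\sum_{m<\tau}\{\chi_m-\E(\chi_m\mid\mF_m)\}/(m+1)$ converges. Under $Q$, we have $\E(\chi_m\mid\mF_m)=d$. Under $\P_\theta$, this conditional mean is $d+O(|T_m-\nabla\kappa(\theta)|)$, which is $d+O(m^{-1/3})$ by the law of the iterated logarithm. So in both cases $R$ exists and is finite.

Next, the convex functions $x\mapsto ND(T_N,\theta_N+x/\sqrt N)$ converge locally uniformly to $\frac12x^\top\nabla^2\kappa(\theta_\infty)x$. By convexity they are eventually bounded below by $c|x|-C$, for some $c>0$ and $C<\infty$. Dominated convergence gives
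$$N^{d/2}v(N,T_N)\to(2\pi)^{d/2}\{\det\nabla^2\kappa(\theta_\infty)\}^{-1/2}.$$
By \eqref{eq:W}, almost surely under $Q$ and under $B$,
$$W_N\to W_\infty=\frac{(2\pi/n)^{d/2}\,e^R}{v(n,t)\{\det\nabla^2\kappa(\theta_\infty)\}^{1/2}}\in(0,\infty).$$
For every event $A$ we have $B(A)=\int_AW_\infty\,\d Q+B(A\cap\{W_\infty=\infty\})$; see \citet[Theorem 4.3.5]{Durrett2019}. Hence $B$ and $Q$ are equivalent, and $\d Q/\d B=1/W_\infty$. Since $\theta_\infty=\theta$ almost surely under $\P_\theta$, the law of $\theta_\infty$ under $Q$ is $\E_\theta(1/W_\infty)\,\pi_{n,t}(\d\theta)$. This is \eqref{eq:density}. \qed

\subsection{Proof of Lemma \ref{lem:compact}}\label{ss:compact}

We rescale the parameter so that a level set of the likelihood is round, as is done for convex functions in the theory of the Monge--Amp\`ere equation \citep{Caffarelli1990}. In the limit, the new data are informative in some number $j\leq d$ of directions and uninformative in the others. Relative to the true distribution, the plug-in predictive then loses at most $\frac j2\log L+O(1)$ in expected log likelihood, and the Bayesian predictive loses at least $\frac j2\log L-O(1)$. For a fixed model, such expansions go back to \cite{ClarkeBarron1990} and \cite{Grunwald2005}. The difficulty here is that the estimate is not consistent in the uninformative directions.

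\paragraph{Step 1: normalisation.}
We drop the index $l$ and write $\phi=mD(t,\cdot)$. The set $\{\phi\leq1\}$ is a convex body. By the theorem of \cite{John1948}, every convex body in $\BR^d$ lies between an ellipsoid and its dilation by the factor $d$ about its centre. An affine change of $\theta$, with the dual linear change of $x$, preserves the recursion and $W_N$. So we may assume that
$$\{|\theta|\leq2\}\subset\{\phi\leq1\}\subset\{|\theta|\leq2d\},$$
where the family now depends on $l$. Since $\min\phi=0$, convexity gives
\begin{equation}\label{eq:coercive}
\phi(\theta)\geq|\theta|/(4d)-3/2.
\end{equation}
In particular, $\int e^{-\phi}$ and $\int e^{-\phi/2}$ lie between positive constants depending only on $d$.

For $|\vartheta|\leq1$, put $Y=X-\nabla\kappa(\vartheta)$, $y=-\nabla\phi(\vartheta)$ and
$$\psi(\lambda)=m\log\E_\vartheta\,e^{\lambda\cdot Y}=\phi(\vartheta+\lambda)-\phi(\vartheta)+y\cdot\lambda\geq0.$$
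As $0\leq\phi\leq1$ on the unit ball about $\vartheta$, we have $|y|\leq1$, and $\psi(\lambda)\leq2|\lambda|$ for $|\lambda|\leq1$. Also,
\begin{equation}\label{eq:mgf}
m\,\E_\vartheta(e^{\lambda\cdot Y}-1-\lambda\cdot Y)=m(e^{\psi(\lambda)/m}-1)\leq e^{\psi(\lambda)}.
\end{equation}
So each coordinate of $Y$ satisfies $m\,\E_\vartheta(\cosh Y_k-1)\leq e^2$. For $p\geq2$ and $x\geq0$, we have $x^pe^{x/2}\leq C_p(\cosh x-1)$. It follows that, with $r=1/(2\sqrt d)$,
\begin{equation}\label{eq:moments}
m\,\E_\vartheta\big(|Y|^pe^{r|Y|}\big)\leq C_{p,d},\qquad p\geq2,\quad|\vartheta|\leq1.
\end{equation}
In particular, the second and third derivatives of $m\kappa$ are bounded on the unit ball, uniformly in $l$.

Pass to a subsequence along which $m\nabla^2\kappa(0)$ converges. Let $V$ be the range of the limit and $j=\dim V$, where $j=0$ is allowed. Write $x=x^\pa+x^\perp$ for the decomposition along $V$ and $V^\perp$. By the bound on third derivatives, there is $r_0\in(0,r/2]$ such that, for large $l$, the quadratic form $m\nabla^2\kappa(\theta)$ is uniformly positive definite on $V$ for $|\theta|\leq2r_0$.

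From now on $|\vartheta|\leq r_0$. Positive constants $c$ and $C$ may depend on the subsequence, but not on $l$, $L$ or $\vartheta$. A term $o(1)$ is bounded by a nonrandom quantity which tends to zero as $l\to\infty$ with $L$ fixed, uniformly in $\vartheta$ and in all other variables.

Let $\Sigma=m\,\E_\vartheta\{Y^\pa(Y^\pa)^\top\}$, regarded as an operator on $V$. Both $\Sigma$ and $\Sigma^{-1}$ are bounded by $C$. With $\|\lambda\|^2=\lambda\cdot\Sigma\lambda$,
\begin{equation}\label{eq:taylor}
\psi(\lambda)\geq c|\lambda|^2,\qquad\big|\psi(\lambda)-\tfrac12\|\lambda\|^2\big|\leq C|\lambda|^3,\qquad\lambda\in V,\ |\lambda|\leq r_0.
\end{equation}
For the other directions, let $Y_*=X-\nabla\kappa(0)$. Then $m\,\E_0|Y_*^\perp|^2=o(1)$ by the choice of $V$, and $\d P_\vartheta/\d P_0\leq e^{r|Y_*|/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:moments},
\begin{equation}\label{eq:small}
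m\,\E_\vartheta|Y^\perp|^2\leq m\,\E_0\big(|Y_*^\perp|^2e^{r|Y_*|/2}\big)=o(1).
\end{equation}

\paragraph{Step 2: flat directions.}
Fix $A<\infty$ and $0<b\leq1/2$, which may depend on $L$. We claim that
\begin{equation}\label{eq:flat}
|\{\nabla\psi(\lambda)\}^\perp|=o(1)\quad\mbox{uniformly on }\{\lambda:|\lambda|\leq A,\ \psi(\lambda/(1-b))\leq A\}.
\end{equation}
Such points are interior to the domain of $\psi$, and
$$\nabla\psi(\lambda)=e^{-\psi(\lambda)/m}\,m\,\E_\vartheta\{Y(e^{\lambda\cdot Y}-1)\}.$$
On $\{\lambda\cdot Y\leq1\}$ we have $|e^{\lambda\cdot Y}-1|\leq2A|Y|$. So this event contributes at most $2Am\,\E_\vartheta(|Y^\perp||Y|)=o(1)$, by \eqref{eq:moments} and \eqref{eq:small}. By H\"older's inequality, its complement contributes at most
$$\big\{m\,\E_\vartheta|Y^\perp|^{1/b}\big\}^b\,\big\{m\,\E_\vartheta(e^{\lambda\cdot Y/(1-b)};\,\lambda\cdot Y>1)\big\}^{1-b}.$$
The first factor is $o(1)$, because
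$$m\,\E_\vartheta|Y^\perp|^{1/b}\leq(m\,\E_\vartheta|Y^\perp|^2)^{1/2}(m\,\E_\vartheta|Y|^{2/b-2})^{1/2}.$$
The second is at most $4e^A$, by \eqref{eq:mgf} and the inequality $e^x\leq4(e^x-1-x)$ for $x\geq1$. This proves \eqref{eq:flat}.

If $|\lambda^\pa|\leq r_0$, then \eqref{eq:flat} applies at $\lambda^\pa$ with $A=2$ and $b=1/2$. By convexity,
\begin{equation}\label{eq:lower1}
\psi(\lambda)\geq\psi(\lambda^\pa)-o(1)|\lambda|\qquad\mbox{whenever }|\lambda^\pa|\leq r_0.
\end{equation}
Let $\omega(x)=\min(|x|^2,|x|)$. Combining \eqref{eq:lower1} with \eqref{eq:taylor}, and using $\psi(\lambda)\geq\psi(a\lambda)/a$ for $0<a\leq1$, we obtain
\begin{equation}\label{eq:lower2}
\psi(\lambda)\geq c\,\omega(\lambda^\pa)-o(1)|\lambda|\qquad\mbox{for all }\lambda\in\BR^d.
\end{equation}

\paragraph{Step 3: a crude bound for the estimate.}
In Steps 3 to 5 the observations are i.i.d.\ from $P_\vartheta$. For $m\leq i\leq Lm$, put
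$$s=i/m,\qquad S=\sum_{k=m+1}^i\{X_k-\nabla\kappa(\vartheta)\},\qquad\xi=1+|S|/\sqrt s.$$
By \eqref{eq:identity}, $\hl=\hl_i=\theta_i-\vartheta$ minimises the convex function
$$F(\lambda)=\phi(\vartheta+\lambda)+(s-1)\psi(\lambda)-\lambda\cdot S=s\psi(\lambda)-\lambda\cdot(y+S)+\phi(\vartheta).$$
In particular, $F(\hl)\leq F(0)\leq1$.

We have $\E_\vartheta\,e^{\lambda\cdot S}=e^{(s-1)\psi(\lambda)}$, and $\psi(\lambda)\leq C|\lambda|^2$ for $|\lambda|\leq1/2$. So each moment of $\xi$ is bounded by a constant. Also $\E_\vartheta|S^\perp|^2=o(1)$, by \eqref{eq:small}. For a small constant $\epsilon>0$, to be fixed in Step 4, the event
$$\mG=\{\xi\leq\epsilon\sqrt s,\ |S^\perp|\leq\epsilon\}$$
therefore satisfies
\begin{equation}\label{eq:good}
\P_\vartheta(\mG^c)\leq Cs^{-d-4}+o(1).
\end{equation}

The function $\Gamma(\lambda)=\lambda\cdot S-(s-1)\psi(\lambda)-\phi(\vartheta+\lambda)/2$ is concave, and $\E_\vartheta\int e^\Gamma=\int e^{-\phi/2}\leq C$. Moreover, $\Gamma(\hl)\geq\phi(\theta_i)/2-1$, and $\Gamma\geq-3$ on the half ball $\{|\lambda|\leq1/s,\ \lambda\cdot S\geq0\}$. Integrating over the midpoints between $\hl$ and this half ball gives $\int e^\Gamma\geq cs^{-d}e^{\phi(\theta_i)/4}$. Hence $\E_\vartheta\,e^{\phi(\theta_i)/4}\leq Cs^d$. By \eqref{eq:coercive}, we have $|\hl|+\psi(\hl)\leq C\{1+\phi(\theta_i)\}$. So $\hl$ is integrable and $\E_\vartheta\,\psi(\hl)^2\leq Cs^d$. With \eqref{eq:good}, this gives
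\begin{equation}\label{eq:bad}
\E_\vartheta\{\psi(\hl);\,\mG^c\}\leq Cs^{-2}+o(1).
\end{equation}

\paragraph{Step 4: a sharp bound on $\mG$.}
In this step we work on $\mG$, and the constants do not depend on $\epsilon$ once it is small enough. We have $s\geq\epsilon^{-2}\geq2$ and $|S|\leq\epsilon s$. By \eqref{eq:coercive} and \eqref{eq:lower2}, there is a constant $c_1>0$ such that
$$F(\lambda)\geq\{c_1-\epsilon-o(1)\}|\lambda|+c_1s\,\omega(\lambda^\pa)-|\lambda^\pa||S|-C.$$
Suppose $\epsilon\leq c_1/2$. Considering $|\lambda^\pa|\leq1$ and $|\lambda^\pa|>1$ separately, we see that $|\lambda^\pa||S|\leq\frac12c_1s\,\omega(\lambda^\pa)+C\xi^2$. So, for large $l$,
\begin{equation}\label{eq:Flower}
F(\lambda)\geq c|\lambda|+cs\,\omega(\lambda^\pa)-C\xi^2\qquad\mbox{for all }\lambda.
\end{equation}
Since $F(\hl)\leq1$, we get $\omega(\hl^\pa)\leq C\xi^2/s\leq C\epsilon^2$, which is less than 1 for small $\epsilon$. Thus
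$$|\hl|\leq C\xi^2\leq CL,\qquad|\hl^\pa|\leq C\xi/\sqrt s.$$
Also, $F(\hl)\leq F(0)$ gives $s\psi(\hl)\leq\hl\cdot(y+S)$, so that $\psi(\hl)\leq CL$.

Let $\mu=\Sigma^{-1}S^\pa/s\in V$. Put $b=C_1\xi/\sqrt s$, where the constant $C_1\geq1$ is large enough that $|\mu|+|\hl^\pa|\leq b$. We now fix $\epsilon$ so that, in addition, $C_1\epsilon\leq r_0$. Then $L^{-1/2}\leq b\leq r_0\leq1/4$. We compare $\hl$ with
$$\tl=\mu+(1-2b)\hl^\perp=(1-2b)\hl+bw,\qquad w=\frac{\mu-(1-2b)\hl^\pa}{b}.$$
Here $|w|\leq1$, so $\psi(w)\leq2$. The point $\tl/(1-b)$ is a convex combination of $\hl$ and $w$. As $\psi$ increases along rays from the origin,
$$\psi\big(\tl/(1-L^{-1/2})\big)\leq\psi\big(\tl/(1-b)\big)\leq CL.$$
So \eqref{eq:flat} applies at $\tl$, and convexity gives
$$\psi(\tl)\leq\psi(\mu)+\nabla\psi(\tl)\cdot\tl^\perp\leq\psi(\mu)+o(1).$$

Let $\delta=\xi^3s^{-3/2}$. Since $\delta\geq L^{-3/2}$, the terms $o(1)$ are at most $\delta$ for large $l$. By \eqref{eq:taylor} and \eqref{eq:lower1},
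\begin{equation}\label{eq:two}
\psi(\tl)\leq\tfrac12\|\mu\|^2+C\delta,\qquad\psi(\hl)\geq\tfrac12\|\hl^\pa\|^2-C\delta.
\end{equation}
Because $S^\pa=s\Sigma\mu$ and $\tl^\pa=\mu$, the inequality $F(\hl)\leq F(\tl)$ reads
$$\psi(\hl)-\hl^\pa\cdot\Sigma\mu\leq\psi(\tl)-\|\mu\|^2+(\hl-\tl)\cdot(y+S^\perp)/s.$$
The last term is at most $2b(2|\hl|+1)/s\leq C\delta$. Using the first inequality of \eqref{eq:two} and completing the square,
$$\big\{\psi(\hl)-\tfrac12\|\hl^\pa\|^2\big\}+\tfrac12\|\hl^\pa-\mu\|^2\leq C\delta.$$
By the second inequality of \eqref{eq:two}, each of the two terms on the left is at most $C\delta$. Therefore, on $\mG$,
\begin{equation}\label{eq:sharp}
\psi(\hl)\leq\tfrac12\big(\|\mu\|+C\sqrt\delta\big)^2+C\delta\leq\tfrac12\|\mu\|^2+C\xi^3s^{-5/4}.
\end{equation}

\paragraph{Step 5: the two losses.}
We have $\E_\vartheta\|\mu\|^2=j(s-1)/s^2$. So \eqref{eq:bad} and \eqref{eq:sharp} give
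$$\E_\vartheta\,\psi(\hl_i)\leq\frac{j}{2s}+Cs^{-5/4}+o(1).$$
Let $p_\vartheta=\prod_{i=m+1}^{Lm}f(X_i\mid\vartheta)$. Since $\KL(P_\vartheta\,\|\,P_{\theta_i})=\psi(\hl_i)/m$,
\begin{equation}\label{eq:plugin}
\E_\vartheta\log\frac{p_\vartheta}{q_{Lm}}=\frac1m\sum_{i=m}^{Lm-1}\E_\vartheta\,\psi(\hl_i)\leq\frac j2\log L+C+o(1).
\end{equation}
Now take $i=Lm$. The density of $B_{Lm}$ with respect to $\P_\vartheta$ is $J=\int e^{-F}/\int e^{-\phi}$, and $\E_\vartheta J=1$. On $\mG$, integrating \eqref{eq:Flower} over $V$ and $V^\perp$ gives $J\leq CL^{-j/2}e^{C\xi^2}$. On $\mG^c$ we use $\log J\leq J$. By \eqref{eq:good},
\begin{equation}\label{eq:bayes}
\E_\vartheta\log(L^{j/2}J)\leq C+\tfrac j2\,\P_\vartheta(\mG^c)\log L+\E_\vartheta J\leq C+o(1).
\end{equation}
As $W_{Lm}=Jp_\vartheta/q_{Lm}$, adding \eqref{eq:plugin} and \eqref{eq:bayes} cancels the terms in $\log L$. For large $l$, we conclude that
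\begin{equation}\label{eq:cancel}
\sup_{|\vartheta|\leq r_0}\E_\vartheta\log W_{Lm}\leq C.
\end{equation}

\paragraph{Step 6: change of measure.}
Let $B'$ be the mixture of the $\P_\vartheta$ with respect to $\pi_{m,t}$ conditioned on $\{|\vartheta|\leq r_0\}$. By Step 1, $B\geq cB'$. Under $B$, the sequence $1/W_N$ is a positive martingale started at 1. So $\zeta=\sup_N\log(1/W_N)\geq0$ satisfies $B(\zeta>x)\leq e^{-x}$, and hence $\int\zeta\,\d B'\leq C$. The positive part of $\log W_{Lm}$ is at most $\log W_{Lm}+\zeta$, so by \eqref{eq:cancel} it too has $B'$-mean at most $C$. By Markov's inequality there is a constant $C_2$, not depending on $L$, such that for large $l$ the event
$$\mathcal A=\Big\{\min_{m\leq N\leq Lm}W_N\geq e^{-C_2},\ W_{Lm}\leq e^{C_2}\Big\}$$
has $B'(\mathcal A)\geq1/2$. Finally,
$$Q(\mathcal A)=\int_{\mathcal A}W_{Lm}^{-1}\,\d B\geq\tfrac12\,c\,e^{-C_2},$$
which proves the lemma. \qed

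\section{Illustrations}

\subsection{Normal model}

Let $P_\theta=N(\theta,I)$ in $\BR^d$. Then $T_\infty$ is normal with mean $t$ and covariance $I\sum_{m>n}m^{-2}$, as in Section 4.1 of \cite{BHW2025}. Hence
$$\E\,\KL(P_{\theta_\infty}\,\|\,P_{\theta_n})=\frac d2\sum_{m>n}\frac1{m^2}\geq\frac{d}{2(n+1)}.$$
So \eqref{eq:bound} is sharp up to an absolute constant for all $d$ and $n$.

When the covariance matrix is also unknown, $M$ corresponds to the positive definite matrices. For a nonsingular sample covariance, part i) then recovers the normal case of \citet[Theorem 4]{Garelli2024}.

\subsection{Gamma model}

\cite{BHW2025} treat the gamma model with known shape, where $T_m$ is a product of independent factors. When shape and rate are both unknown, the canonical statistic of an observation $y$ is $(\log y,y)$ and the update has no closed form. The family is regular, and $M=\{(t_1,t_2):t_2>0,\ t_1<\log t_2\}$. So Theorem \ref{th:main} applies as soon as two observations differ. The fitted shape and rate converge to finite positive limits, whose joint density is positive on $(0,\infty)^2$. The theorem applies equally to the beta, Dirichlet and von Mises--Fisher models.

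\subsection{Discrete models}

For log-linear and Ising models on a finite sample space, $T_m$ is a bounded martingale, so its convergence is immediate. Here the content of part i) is that the limit avoids every face of the polytope of means. No limiting cell probability is zero.

This depends on the exact weight $1/(m+1)$ given to a new observation. In the Bernoulli model, take $1<a<n+1$ and
$$T_{m+1}=T_m+\frac{a}{m+1}(X_{m+1}-T_m),\qquad X_{m+1}\mid\mF_m\sim\mbox{Ber}(T_m).$$
Both series \eqref{eq:series} converge with $\varphi$ the identity. Along the sequence consisting only of zeros, $T_m=O(m^{-a})$. That sequence has probability $\prod_m(1-T_m)>0$, so $T_\infty=0$ with positive probability for every such $a$. This effect is known for the two-armed bandit algorithm \citep{Lamberton2004}.

\subsection{A curved normal model}\label{ss:curved}

Outside full exponential families, updating a sample mean can fail to give any limit. Let $X_{m+1}$ be normal with mean $T_m$ and standard deviation $1+T_m^2$, so that
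$$T_{m+1}=T_m+\frac{1+T_m^2}{m+1}\,Z_m$$
with $(Z_m)$ independent standard normal variables. If $|T_m|\geq2^m$ and $|Z_m|\geq3(m+1)2^{-m}$, then $|T_{m+1}|\geq2^{m+1}$. The event $|T_{n+1}|\geq2^{n+1}$ has positive probability, and $\prod_m\P(|Z_m|\geq3(m+1)2^{-m})>0$. Hence $|T_m|\to\infty$ with positive probability. The argument is the one used by \cite{Hutzenthaler2011} for Euler schemes. Comparison with Section \ref{ss:nig} shows that superlinear growth of the standard deviation, harmless in a steep family, can be fatal outside one.

\section{Regression models}

Suppose that, given a covariate $x\in\BR^p$, the response has density
$$\exp\{y\,x\cdot\beta-\kappa_0(x\cdot\beta)\}$$
with respect to a measure $\nu_0$ on $\BR$. We assume that $\nu_0$ is not concentrated at a point and that $\kappa_0$ is finite on $\BR$. This includes logistic and Poisson regression. As in Section 5 of \cite{BHW2025}, future covariates are drawn by the Bayesian bootstrap, and each future response is drawn from the current fit. That paper secures convergence by using gradient steps normalised to have bounded variance. We can instead refit by maximum likelihood after each draw.

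\begin{corollary}
Suppose that the observed covariates span $\BR^p$ and that the maximum likelihood estimate $\widehat\beta_n$ exists. Then, almost surely, $\widehat\beta_m$ exists for all $m\geq n$ and converges to a finite limit. The limit has a positive density on $\BR^p$.
\end{corollary}

\begin{proof}
Let $x_1^*,\dots,x_k^*$ be the distinct covariate values, and let $J$ be the index of the covariate of an observation. Give $J$ arbitrary positive probabilities $w_1,\dots,w_k$. The laws of $(J,Y)$ then form an exponential family with canonical statistic $(1(J=1),\dots,1(J=k-1),Yx_J^*)$ and
$$\kappa(\alpha,\beta)=\log\sum_{j=1}^k\exp\{\alpha_j+\kappa_0(x_j^*\cdot\beta)\},\qquad\alpha_k=0.$$
This function is finite everywhere, so the family is steep. If $\alpha_J+Yx_J^*\cdot\beta$ is almost everywhere constant, then $x_j^*\cdot\beta=0$ for all $j$, whence $\beta=0$ and $\alpha=0$. So the statistic is not confined to a hyperplane.

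The likelihood factorises in $(w,\beta)$. It is maximised by the empirical frequencies together with $\widehat\beta_m$. Hence the observed mean of the statistic lies in $M$, and \eqref{eq:rec} is exactly the scheme described above. Since $\beta$ is a subvector of the canonical parameter, the claims follow from parts i) and iii) of Theorem \ref{th:main}.
\end{proof}

In logistic regression, the corollary says that if the observed data give a finite estimate, then the simulated population never drifts towards separation.

\section{Discussion}

In a steep exponential family, existence of the maximum likelihood estimate is enough for the Doob fiducial distribution to exist, to be carried by the parameter space, and to have a positive density. By part iii) of Theorem \ref{th:main}, every almost sure property of the Bayesian predictive sequence also holds for the plug-in sequence, although the latter is in general not exchangeable.

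The theorem concerns the recursion \eqref{eq:rec}. It does not cover arbitrary maps $H_m$, and Section \ref{ss:curved} shows that for these some hypothesis such as \eqref{eq:series} cannot be avoided. Two quantitative questions remain. The best universal constant in \eqref{eq:bound} lies between $1/2$ and $e$, and we do not know its value. Also, Lemma \ref{lem:compact} is proved by passing to a subsequence, so it gives no rate for the fiducial probability of a small neighbourhood of the boundary.

\end{document}
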